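# Three-Objective Integral R2 Subset Selection: A $2^{O(1/\sqrt\varepsilon)}$ Approximation Scheme and a Matching Lower Bound under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

The integral $R_2$ indicator rates a subset of a Pareto-front approximation by its average best Tchebycheff loss. Emmerich recently proved that choosing the best $k$ points is NP-hard in three objectives, and that greedy selection attains a $(1-1/e)$-fraction of the best improvement over an anchor. This leaves open how well the $R_2$ value itself can be approximated. We study this question for three objectives, uniform weights and a fixed utopian point. On the algorithmic side, we find a $k$-subset within a factor $1+\varepsilon$ of the optimum in deterministic time $2^{O(1/\sqrt\varepsilon)}$ plus a polynomial in the input size. On the hardness side, we reduce gap 3-SAT with $m$ clauses to the problem with $\varepsilon=\Theta(m^{-2})$. Assuming Gap-ETH, the exponent of the scheme is therefore optimal up to a constant factor. We also prove, without any complexity assumption, that the worst-case ratio of greedy selection for the $R_2$ value is $1+\Theta(k^{-1/2})$ as $k\to\infty$.

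## 1. Introduction

A multiobjective optimizer usually returns more solutions than a decision maker can examine, so a few representatives must be chosen. The integral $R_2$ indicator measures what a decision maker with random Tchebycheff preferences can expect from such a choice. Place the utopian point at the origin and let $\Delta_2=\{w\in\mathbb R^3_{\ge0}:w_1+w_2+w_3=1\}$. For a finite nonempty set $S\subset\mathbb R^3_{>0}$, put

$$\tau_S(w)=\min_{p\in S}\max_i w_ip_i,\qquad R_2(S)=\int_{\Delta_2}\tau_S(w)\,dw .$$

Given a set $P$ of $n$ points and an integer $1\le k\le n$, the task is to find a $k$-subset of smallest value. We denote this value by $\mathrm{OPT}$.

Emmerich [1] showed that this problem is NP-hard and analyzed the greedy set $G_k$. His guarantee concerns the improvement over a dominated anchor. As he points out, submodularity alone does not bound $R_2(G_k)/\mathrm{OPT}$. We determine how far his positive and negative results can be pushed when quality is measured by the indicator value itself.

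The first contribution is an approximation scheme.

**Theorem 1.1 (Approximation scheme).** *For rational $P\subset\mathbb R^3_{>0}$, any $k$, and $0<\varepsilon\le1$, a $k$-subset $S$ with $R_2(S)\le(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time $2^{O(1/\sqrt\varepsilon)}$ plus a polynomial in the input size.*

The second contribution is a matching lower bound. *Gap 3-SAT* with gap $\delta$ asks to distinguish satisfiable formulas with $m$ clauses from those in which every assignment violates at least $\delta m$ clauses. *Gap-ETH* is the hypothesis that, for some $\delta,c>0$, this cannot be done in time $O(2^{cm})$; see [8].

**Theorem 1.2 (Lower bound).** *Suppose that three-objective integral $R_2$ subset selection can be approximated within $1+\varepsilon$ in time $T(\varepsilon)$ times a polynomial in the input size. Then:*

1. *for every $\delta>0$ there is $c_\delta>0$ such that gap 3-SAT can be solved in time $T(c_\delta/m^2)\,\mathrm{poly}(m)$;*
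2. *3-SAT can be solved in time $T\big(1/(m^2\,\mathrm{polylog}\,m)\big)\,\mathrm{poly}(m)$.*

*In particular, under Gap-ETH there is $c'>0$ such that $T(\varepsilon)=2^{c'/\sqrt\varepsilon}$ is impossible.*

Statements 1 and 2 are unconditional reductions. Only the last sentence uses a hypothesis on the complexity of satisfiability.

The third contribution is the order of the greedy error.

**Theorem 1.3 (Greedy ratio).** *There are absolute constants $c,C>0$ with the following properties. Every three-objective instance satisfies $R_2(G_k)\le(1+C/\sqrt k)\,R_2(P)\le(1+C/\sqrt k)\,\mathrm{OPT}$. For every sufficiently large $k$, some instance satisfies $R_2(G_k)\ge(1+c/\sqrt k)\,\mathrm{OPT}$, however ties are broken.*

Informally, the square root arises as follows. The envelope of $k$ evenly spread points has separators of about $\sqrt k$ cells, and each point contributes about $k^{-3/2}$ of the indicator value. The decisions along a separator are thus worth about $1/k$ in total. They matter only when $k\lesssim1/\varepsilon$, and then there are $O(1/\sqrt\varepsilon)$ of them. The main work is to handle uneven point sets and to spend only a constant number of bits per separator cell.

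Section 2 reviews earlier work, and Section 3 reduces the problem to boxes in the unit cube. Section 4 studies exclusive volumes and proves the greedy upper bound. Sections 5 and 6 develop the separators and the scheme. Section 7 proves both lower bounds.

## 2. Related work and research gap

Integral $R_2$ subset selection is solvable in polynomial time for two objectives [2]. For three objectives, the value of a given set can be computed in time $O(n\log n)$ [3]. The hardness proof in [1] uses a perspective map to weighted anchored boxes, followed by a gadget of Bringmann, Cabello and Emmerich [4]. On a grid of side $M$, it creates a relative gap of order $M^{-15}$. We use the same map and gadget, and raise the gap to order $M^{-2}$.

For ordinary hypervolume in three dimensions, [4] gives an exact $n^{O(\sqrt k)}$ algorithm and a multiplicative scheme whose exponential factor is $2^{O(\varepsilon^{-6}\log^3(1/\varepsilon))}$. Other geometric coverage problems admit schemes based on local search or shifting [5, 6]. For many planar problems, the optimal exponent under Gap-ETH is of order $1/\varepsilon$ [7, 8, 9]. We know of no earlier result that determines the dependence on $\varepsilon$, or the greedy ratio, for the integral $R_2$ value.

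Several of our tools are established:

- Recursion on guessed separators of the optimal solution appears in [4] and in the work of Marx and Pilipczuk [10].
- Separators with vertex costs are due to Djidjev [11]. We derive a cycle version by the method of Miller, Teng, Thurston and Vavasis [12].
- The sampling argument is that of Clarkson and Shor [13].
- Varying the precision of an interface to remove a logarithm from the exponent has a precedent in Euclidean TSP [9].
- The order $k^{-1/2}$ for approximating a three-objective front is familiar from grid arguments [14].

Our scheme combines them with a tail bound on cell diameters (Lemma 4.3) and with a deletion step that pays for duplicating points (Theorem 6.2).

## 3. Preliminaries and problem setting

Constants in $O(\cdot)$ are absolute, logarithms are binary, and lengths use the maximum norm. We take $dw=dw_1\,dw_2$, so $\Delta_2$ has area $1/2$. Write $|x|=x_1+x_2+x_3$ for a vector $x$, and $\mathbf 1=(1,1,1)$. Let $\mathrm{box}(a)=\prod_i[0,a_i]$ and $U(X)=\bigcup_{a\in X}\mathrm{box}(a)$. Among box corners, $a$ *dominates* $x$ if $a\ge x$ coordinatewise.

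**Lemma 3.1 (Perspective representation [1, Section 5]).** *Let $b(p)=(1/p_1,1/p_2,1/p_3)$, and let $\mu$ have density $|x|^{-4}$. The substitution $x=w/t$ takes $dw\,dt$ to $\mu$, and $t\ge\tau_S(w)$ holds exactly when $x\in U(b(S))$. Hence $R_2(S)=\mu(\mathbb R^3_{>0}\setminus U(b(S)))$.*

This density is unbounded, and so is its domain. A truncation and a second substitution remove both difficulties.

**Lemma 3.2 (Bounded density).** *Scale $P$ so that $\min_{p\in P}\|p\|_\infty=1$. Then $R_2(P)\ge1/18$, and the best singleton has value at most $1/2$.*

*Let $y(p)=(1/(1+p_i))_{i}$. There are a constant $C_0$ and a function $f:[0,1]^3\to[0,1]$, both independent of $P$, such that*

$$F(X)=\int_{U(X)}f,\qquad R'(S)=10-C_0F(y(S))$$

*satisfy $R'(S)\le R_2(S)$ for all $S\subseteq P$, with equality whenever $R'(S)\le1$. The function $f$ is piecewise rational and has variation $O(1)$ on every axis-parallel line.*

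*Proof.* Let $\sigma=\min_{p\in S}\|p\|_\infty$. Then $\sigma\min_iw_i\le\tau_S(w)\le\sigma$. Since $\int\min_iw_i\,dw=1/18$, the first two claims follow.

Define $R'(S)=\int\min\{\tau_S,20\}\,dw$, with $\tau_\emptyset=\infty$. If $\sigma>20$, then $R'(S)\ge20/18>1$. If $\sigma\le20$, then $R'(S)=R_2(S)$. By Lemma 3.1,

$$R'(S)=10-\mu\big(U(b(S))\cap W\big),\qquad W=\{x:|x|\ge1/20,\ \min_ix_i\le1\}.$$

The second condition in $W$ holds on all candidate boxes because of the scaling.

Substitute $y_i=x_i/(1+x_i)$. This maps $\mathrm{box}(b(p))$ to $\mathrm{box}(y(p))$. On the image of $W$, the new density is

$$|x|^{-4}\prod_i(1+x_i)^2\le4\big(1+1/|x|\big)^4\le4\cdot21^4=:C_0 .$$

Let $f$ be this density divided by $C_0$, and zero elsewhere. On each axis-parallel line, $f$ is a rational function of bounded degree on one interval and vanishes outside it. ∎

It therefore suffices to maximize $F$ with additive error $O(\varepsilon)$. In Sections 4–6, points are box corners in the unit cube.

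## 4. Exclusive volumes and greedy approximation

For $p\in X$, let $E_p=\mathrm{box}(p)\setminus U(X\setminus\{p\})$ be its *exclusive region*. Let $a_i(p)$ be the area of the projection of $E_p$ along axis $i$. An axis-parallel line cannot meet two exclusive regions, because the lower of the two points would lie in both boxes. Hence

$$\sum_{p\in X}a_i(p)\le1\qquad(i=1,2,3).\tag{1}$$

**Lemma 4.1 (Thinning).** *Every set of $j$ points in $[0,1]^3$ contains a point of exclusive volume at most $j^{-3/2}$. Consequently, any finite set can be reduced to at most $N$ points while losing volume at most $2/\sqrt N$.*

*Proof.* The Loomis–Whitney inequality gives

$$\mathrm{vol}(E_p)^{2/3}\le\big(a_1(p)a_2(p)a_3(p)\big)^{1/3}\le\tfrac13\sum_ia_i(p).$$

By (1), these numbers sum to at most $1$. Repeatedly deleting a point of least exclusive volume loses at most $\sum_{j>N}j^{-3/2}\le2/\sqrt N$. ∎

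Greedy selection starts with a best singleton and then repeatedly adds a point that decreases $R_2$ the most.

*Proof of the upper bound in Theorem 1.3.* By Lemma 3.2, $R_2=R'$ on all supersets of $G_1$. From the second step on, greedy therefore maximizes the marginal gain in $F$.

Put $\beta_j=F(y(P))-F(y(G_j))\le1$, and suppose that $\beta_j>0$. Lemma 4.1 with $N=\lceil16/\beta_j^2\rceil\le17/\beta_j^2$ gives at most $N$ candidates that together add at least $\beta_j/2$ to the value of $G_j$. One of them adds at least $\beta_j^3/34$. Thus

$$\beta_{j+1}\le\beta_j(1-\beta_j^2/34),\qquad\text{and so}\qquad\beta_{j+1}^{-2}\ge\beta_j^{-2}+1/17 .$$

It follows that $R_2(G_k)-R_2(P)\le C_0\sqrt{17/k}$. Finally, $R_2(P)\ge1/18$. ∎

For the scheme we also need to control the shapes of exclusive regions.

**Definition 4.2 (Sparse sets and reach).** A finite set $X\subset(0,1]^3$ is *$r$-sparse* if no two points agree in any coordinate and every exclusive volume is at least $r^3$. For $p\in X$, let

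$$d_i(p)=p_i-\max\big(\{0\}\cup\{q_i:q\in X,\ q_j>p_j\text{ for both }j\ne i\}\big).$$

The *reach* of $p$ is $D(p,X)=\max_id_i(p)$.

An $r$-sparse set is an antichain, and its subsets are $r$-sparse. It has at most $r^{-2}$ points by Lemma 4.1. Since $E_p\subseteq\prod_i[p_i-d_i(p),p_i]$, every reach lies in $[r,1]$.

**Lemma 4.3 (Few points have large reach).** *If $X$ is $r$-sparse and $s\ge1$, at most $9r^{-2}s^{-1/2}$ points have reach at least $sr$.*

*Proof.* Put $\rho=r/\sqrt s$. Call $p$ *thin* if $p-\rho\mathbf 1\notin E_p$. The set $E_p$ is upward closed within $\mathrm{box}(p)$. So if $p$ is thin, every $x\in E_p$ has $x_i>p_i-\rho$ for some $i$. This gives $r^3\le\rho\sum_ia_i(p)$. By (1), at most $3\rho/r^3=3r^{-2}s^{-1/2}$ points are thin.

For a point $p$ that is not thin and has $d_3(p)\ge sr$, define

$$W_p=(p_1,p_1+\rho)\times(p_2,p_2+\rho)\times(p_3-sr,p_3).$$

These boxes are pairwise disjoint. Indeed, if $W_p$ meets $W_q$ and $q_3>p_3$, then $q\ge p-\rho\mathbf 1$, so $p$ is thin.

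By the definition of $d_3$, the box $W_p$ avoids $U(X)$. It therefore lies in $\big(U(X)+(\rho,\rho,0)\big)\setminus U(X)$, which has volume at most $2\rho$. Hence there are at most $2\rho/(\rho^2sr)=2r^{-2}s^{-1/2}$ such points. The other two directions are symmetric. ∎

Thus the $i$-th largest reach is at most $r(9r^{-2}/i)^2$. Summing over $i$, we obtain for $1\le\kappa\le r^{-2}$ and $|X|\le4\kappa$ that

$$\sum_{p\in X}\log^2\frac{2D(p,X)}r=O\Big(\kappa\Big(1+\log\frac{r^{-2}}\kappa\Big)^2\Big).\tag{2}$$

## 5. Separators for unions of anchored boxes

### 5.1 The surface and its triangulation

Project along $\mathbf 1$ by $\pi(x)=(x_1-x_3,x_2-x_3)$. For $\xi\in\mathbb R^2$, define

$$h_p(\xi)=\min\{p_1-\xi_1,\,p_2-\xi_2,\,p_3\},\qquad h_\emptyset(\xi)=\max\{-\xi_1,-\xi_2,0\},$$

and $h_X=\max\{h_\emptyset,\max_{p\in X}h_p\}$. All these functions are $1$-Lipschitz. In the volume-preserving coordinates $(\pi(x),x_3)$, the set $U(X)$ is, up to a null set, the region between the graphs of $h_\emptyset$ and $h_X$.

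The *cell* of $p\in X$ is $V(p,X)=\{\xi:h_p(\xi)=h_X(\xi)\}$. For sparse $X$, it is the projection of the three visible faces of $\mathrm{box}(p)$. It is star-shaped around $\pi(p)$ and lies within distance $D(p,X)$ of $\pi(p)$.

We use the standard structure of generic orthogonal surfaces [15, Theorem 1 and Section 2.1], with the order reversed. Let $B$ be sparse and nonempty. The graph of $h_B$, clipped to $[0,2]^3$, projects bijectively onto a hexagon. It consists of staircase polygons. Each $p\in B$ is the apex of three of them, and three more lie on the coordinate planes, with apexes $(0,2,2)$, $(2,0,2)$ and $(2,2,0)$.

Join each apex to all corners of its polygons. The result is a triangulation, namely the barycentric subdivision of the Scarf complex. It has three kinds of vertices:

- the *apexes*;
- the *saddles*, which are the points $p-d_i(p)e_i$ for $p\in B$ and the three points $2e_i$;
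- the $2|B|+1$ *minima* of the surface in the dominance order.

Each triangle is a chain consisting of a minimum, a saddle and an apex, in increasing order. Each minimum is adjacent to three saddles. We say that $p\in B$ *owns* itself and its three saddles. Every edge that avoids the six corners of the hexagon lies in a face of some $p$ that owns one of its endpoints. Its length is then at most $D(p,B)$.

Finally, join the three outer apexes pairwise outside the hexagon, by edges that bend at the points $3e_i$. This gives a maximal planar graph $\mathcal T(B)$, which $\pi$ draws without crossings.

### 5.2 Cycles of small cost

**Lemma 5.1 (Cycle separator with costs).** *Let a maximal planar graph on at least four vertices have nonnegative vertex weights and costs $c(y)\ge0$. It has a simple cycle of cost $O\big((\sum_yc(y)^2)^{1/2}\big)$ with at most $3/4$ of the weight strictly on either side.*

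*Proof.* If a facial triangle carries at least a quarter of the weight, take it. Otherwise, use Koebe's theorem to represent the graph by touching caps on the unit sphere. Place the weight of each vertex at an interior point of its cap.

Take a centerpoint, that is, a point such that every closed halfspace containing it has at least a quarter of the weight. It lies in the open ball, since no vertex has that much weight. As in [12], move it to the origin by a projective map that preserves the ball. Caps remain caps, and every open hemisphere now has at most $3/4$ of the weight.

A random great circle meets a cap of angular radius $\rho_y$ with probability at most $\rho_y$. Also $\sum_y\rho_y^2=O(1)$, by comparing areas. By Cauchy–Schwarz, some generic great circle meets caps of total cost $O((\sum_y c(y)^2)^{1/2})$.

The circle meets each of these caps in one arc. Consecutive caps along the circle touch, because every gap of the packing is bounded by three mutually touching caps. If at most two caps were met, 3-connectivity would place all the others in one open hemisphere. A facial triangle would then carry a quarter of the weight, which we excluded.

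So the caps met form a simple cycle. The circle can be deformed into this cycle without entering any other cap. Hence the two curves split the remaining vertices in the same way. ∎

**Lemma 5.2 (Splitting a sparse set).** *Let $X$ be $r$-sparse with $K=|X|\ge1$, and let $t\ge1$. Put $\kappa=\min\{K,t\}$ and $H=1+\log(r^{-2}/\kappa)$. There are a partition $X=X_0\cup X_1\cup Z$ and a closed polygon $\gamma\subset[0,3]^3$ with simple projection that satisfy the following. Here $A_0$ and $A_1$ are the closed exterior and interior of $\pi(\gamma)$.*

*(a) For $i=0,1$, we have $|X_i|\le3K/4$, and $V(p,X)\subseteq A_i$ for all $p\in X_i$.*

*(b) If $K>t$, then $|Z|=O(K/\sqrt t)$. If $K\le t$, all points of $Z$ are vertices of $\gamma$.*

*(c) For a vertex $y$ of $\gamma$, let $\ell(y)$ be the maximum of $r$, the lengths of its two edges, and, if $K\le t$ and $y\in Z$, the reach $D(y,X)$. Then*

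$$\sum_y\log\frac{2\ell(y)}r=O\big(\sqrt\kappa\,H+\log(2/r)\big).$$

*Proof.* We choose $\gamma$ as a cycle in $\mathcal T(B)$ for some $B\subseteq X$ with $1\le|B|\le4\kappa$. Put $\Lambda(y)=\log(2D(p,B)/r)$ if $p$ owns $y$, and $\Lambda(y)=1$ if $y$ has no owner. By (2), $\sum_y\Lambda(y)^2=O(\kappa H^2)$.

A simple cycle has only $O(1)$ edges at corners of the hexagon. The length of any other edge is bounded by the reach of an owner of one of its endpoints. Hence (c) follows from $\sum_{y\in\gamma}\Lambda(y)=O(\sqrt\kappa H)$, provided that $B=X$ when $K\le t$.

*Case $K\le t$.* Take $B=X$. Apply Lemma 5.1 with costs $\Lambda$ and unit weights on $X$. Let $Z$ consist of the points of $X$ on the cycle. The cell of any other point is the union of the triangles at that point, so it lies on one closed side.

*Case $K>t$.* Let $n(y)$ be the number of points of $X$ that dominate $y$. We first find $B$ with

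$$\sum_{y\in\mathcal T(B)}n(y)^2=O(K^2/t).\tag{3}$$

Include each point in $B$ independently with probability $q=t/K$. A possible minimum $v$ is determined by the $d(v)\le3$ points that supply its nonzero coordinates. It occurs exactly when these points are chosen and none of the $n'(v)$ points exceeding $v$ in all coordinates is chosen.

Since $1-q\le(1-q/2)^2$, we have $j^2(1-q)^j=O(q^{-2})(1-q/2)^j$ for all $j\ge0$. Therefore

$$\mathbb E\sum_{v\text{ occurs}}n'(v)^2\le O(q^{-2})\sum_v(q/2)^{d(v)}(1-q/2)^{n'(v)}=O(q^{-2})\,(qK+1).$$

The last sum is the expected number of minima at sampling rate $q/2$.

The sample is empty with probability at most $e^{-t}<1/2$. By Markov's inequality, some nonempty $B$ has $|B|\le4t$ and $\sum_v n'(v)^2=O(K^2/t)$. Now $n(v)\le n'(v)+3$ at a minimum. The value of $n$ at a saddle is at most its value at an adjacent minimum, and $n\le1$ at an apex. This proves (3).

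Each $p\in X$ dominates the point of the surface of $B$ over $\pi(p)$. Hence it dominates the minimum $v_p$ of a triangle whose projection contains $\pi(p)$. Place one unit of weight at $v_p$. Apply Lemma 5.1 with the costs $\Lambda(y)/H+n(y)t/K$, whose squares sum to $O(t)$. The resulting cycle satisfies

$$\sum_{y\in\gamma}\Lambda(y)=O(\sqrt t\,H),\qquad\sum_{y\in\gamma}n(y)=O(K/\sqrt t).$$

Let $Z$ consist of the points that dominate a vertex of $\gamma$. This gives (b) and (c).

If $V(p,X)$ meets $\pi(\gamma)$, then $p$ dominates a point of an edge of $\gamma$, because $h_X\ge h_B$. It then dominates the lower endpoint of that edge, so $p\in Z$. For $p\notin Z$, the connected cell $V(p,X)$ therefore lies on one side. This is the side of $v_p$, since $v_p\notin\gamma$. This proves (a). ∎

## 6. The approximation scheme

### 6.1 Short descriptions of separators

Naming each vertex of a separator exactly would put a factor $\log(1/\varepsilon)$ into the exponent. We instead round the vertices and record their differences.

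A *code* starts with a power of two $r\le1$, whose exponent is written in unary. It then gives the first vertex of a closed polygon and the differences between successive vertices. Each vector has the form $r2^{-b}z$, with $b\ge0$ in unary and $z\in\mathbb Z^3$ in binary. One further bit per vertex says whether that vertex is *listed*. All fields are self-delimiting.

The projection of a coded polygon may intersect itself. Its two *sides* are the sets of even and odd winding number. We ignore null sets.

**Lemma 6.1 (Rounding).** *In Lemma 5.2, let $r$ be a power of two, and let $j\ge0$ be an integer. There is a code of length $O\big((1+j)(\sqrt\kappa H+\log(2/r))\big)$ whose sides $\tilde A_0,\tilde A_1$ satisfy*

$$\sum_{i=0,1}\int_{\tilde A_i}\big(h_X-h_{X_i\cup\tilde Z}\big)\,d\xi=O(4^{-j}r^2).$$

*If $K>t$, then $\tilde Z=Z$ and no vertex is listed. If $K\le t$, then $\tilde Z$ is the set of listed vertices, and it arises by rounding the points of $Z$ downward.*

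*Proof.* Put $\delta(y)=4^{-j}r^3/\ell(y)^2$. Round each vertex $y$ of $\gamma$ down to the dyadic grid whose mesh lies in $(\delta(y)/2,\delta(y)]$. The difference between consecutive rounded vertices $y,y'$ takes

$$O\big(j+\log(2\ell(y)/r)+\log(2\ell(y')/r)\big)$$

bits. The code length follows from Lemma 5.2(c). That bound also shows that $\gamma$ has $O(1/r)$ vertices.

For an edge $e$, let $\ell_e$ be the maximum of $r$ and its length, and put $\delta_e=4^{-j}r^3/\ell_e^2$. Move all vertices linearly to their rounded positions. Every point of $\pi(e)$ moves by at most $\delta_e$. So a point of the plane can change sides only within the $\delta_e$-neighborhood of some $\pi(e)$. This neighborhood has area $O(\delta_e\ell_e)=O(r^2)$.

By Lemma 5.2(a), $h_{X_i\cup Z}=h_X$ in the interior of $A_i$, and by continuity also on $\pi(\gamma)$. In the neighborhood of $\pi(e)$, these two functions thus differ by at most $2\delta_e$. Rounding $Z$ loses at most a further $4^{-j}r$. Each neighborhood therefore contributes $O(4^{-j}r^3)$ to the integral.

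Outside these neighborhoods, a loss can occur only when $K\le t$, and only in a cell $V(p,X)$ with $p\in Z$. There it is at most $\delta(p)$, on an area of at most $4D(p,X)^2$. This again contributes $O(4^{-j}r^3)$. Summing over the $O(1/r)$ edges and vertices proves the claim. ∎

### 6.2 Near-optimal plans

A *plan* is a rooted binary tree with a code at every inner node. Each listed point must be nonnegative and dominated by a candidate. The region of the root is $\mathbb R^2$. The regions of the children of a node are the intersections of its region with the two sides of its code.

A leaf with region $\Omega$ has value $\int_{U(L)\cap\pi^{-1}(\Omega)}f$, where $L$ contains the points listed at its ancestors. The *value* of a plan is the sum of its leaf values. Its *size* is the total number of listed points, counted with multiplicity.

The leaf regions partition the plane. Replacing each listed point by a dominating candidate therefore turns a plan of size at most $k$ into at most $k$ candidates whose $F$-value is at least the value of the plan.

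**Theorem 6.2 (Structure theorem).** *Let $f:[0,1]^3\to[0,1]$ be measurable, and let $F^*$ be the largest $F$-value of at most $k$ candidates. For all $\varepsilon$ below an absolute constant, some plan has size at most $k$, value at least $F^*-O(\varepsilon)$, and total code length $O(1/\sqrt\varepsilon)$ along every path from the root to a leaf.*

*Proof.* **Deleting points.** Start with an optimal set and discard boxes of volume zero. Move the other points slightly downward so that no two agree in any coordinate, losing volume at most $\varepsilon$.

Now repeatedly delete a point of least exclusive volume, as long as the total volume deleted stays at most $\varepsilon$. If nothing remains, the plan with a single leaf suffices. Otherwise, let $Y$ be the remaining set, $\lambda$ its least exclusive volume, and $k'$ the number of deleted points.

Exclusive volumes only grow under deletions, so every deletion lost at most $\lambda$. One more deletion would exceed the allowance. Together with Lemma 4.1, this gives

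$$\varepsilon<(k'+1)\lambda,\qquad\varepsilon<\sum_{i\ge1}\min\{\lambda,i^{-3/2}\}\le3\lambda^{1/3}.\tag{4}$$

**Parameters.** Let $r$ be the largest power of two not exceeding $\min\{\lambda^{1/3},\sqrt\varepsilon\}$. Then $Y$ is $r$-sparse and $r>\varepsilon/6$. Put $s=\varepsilon/r^2$, so that $1\le s<36/\varepsilon$. For a large constant $s_0\ge4$, define

$$t=\begin{cases}r^{-2}=s/\varepsilon&\text{if }s\le s_0,\\[2pt]1/(\varepsilon\sqrt s)&\text{if }s>s_0,\end{cases}\qquad J=\log_{5/4}\frac{r^{-2}}t .$$

In both cases $t\ge\varepsilon^{-1/2}/6$. In the first case $J=0$. In the second, $J=O(\log s)$ and $\lambda<8r^3$, so (4) yields

$$k'+1>\tfrac18\,s^{3/2}\varepsilon^{-1/2}.\tag{5}$$

**Construction.** Each node has an *active set* $X\subseteq Y$, equal to $Y$ at the root. A node with empty active set is a leaf. At any other node, of depth $j$, apply Lemmas 5.2 and 6.1 and use the resulting code.

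- If $|X|>t$, the children have active sets $X_0\cup Z$ and $X_1\cup Z$. We say that the points of $Z$ are *copied*.
- If $|X|\le t$, the children have active sets $X_0$ and $X_1$, and the node lists $\tilde Z$.

Since $t$ is large, a child receives at most $4/5$ of its parent's active points. At depth $j$ we therefore have $|X|\le(4/5)^jr^{-2}$. The depth of the tree is $O(\log(1/\varepsilon))$.

**Size.** The size of the plan is at most $|Y|$ plus the number of copies. Copying occurs only at depths below $J$, and hence only if $s>s_0$.

The total size of the active sets grows by a factor $1+O(t^{-1/2})$ per level, and $J\le\sqrt t$ for small $\varepsilon$. Every level therefore has $O(r^{-2})$ active points, and the number of copies is

$$O\big(Jr^{-2}/\sqrt t\big)=O\big(s^{5/4}(\log s)\,\varepsilon^{-1/2}\big).$$

By (5), this is at most $k'$ when $s_0$ is large enough. The size is thus at most $|Y|+k'\le k$.

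**Code length.** At depth $j$ we have $\kappa\le\min\{t,\,t(4/5)^{j-J}\}$. Up to a constant factor, the function $\sqrt\kappa\,(1+\log(r^{-2}/\kappa))$ is increasing for $\kappa\le r^{-2}$. By Lemma 6.1, the codes along a path have total length

$$O\big(\sqrt t\,(1+J)^3+\log^3(1/\varepsilon)\big).$$

This is $O(\varepsilon^{-1/2})$ if $s\le s_0$. If $s>s_0$, the first term is $O(\varepsilon^{-1/2}s^{-1/4}\log^3s)$, which gives the same bound.

**Value.** At each node, consider the height function of its active set together with all points listed at its proper ancestors. At the root this is $h_Y$, and at a leaf it is $h_L$.

Passing from a node of depth $j$ to its children lowers the integral of this function by $O(4^{-j}r^2)$. This follows from Lemma 6.1, since neither restricting to a region nor taking a maximum with the same additional points can increase the loss. There are at most $2^j$ nodes of depth $j$. The total volume lost is therefore $O(r^2)=O(\varepsilon)$. Since $f\le1$ and $F(Y)\ge F^*-2\varepsilon$, the theorem follows. ∎

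### 6.3 Finding the best plan

*Proof of Theorem 1.1.* Apply Lemma 3.2 and round all candidates down to a grid of mesh $1/\lceil1/\varepsilon\rceil$. This changes any $F$-value by at most $3\varepsilon$. Only $O(\varepsilon^{-3})$ distinct candidates remain, so we may assume that $k=O(\varepsilon^{-3})$.

On each grid cube, replace $f$ by its value at the center. The bound on the variation of $f$ shows that this changes $f$ by $O(\varepsilon)$ in $L^1$.

We find the best plan within the length bound of Theorem 6.2 by dynamic programming. A state consists of the codes and sides chosen along a path from the root, together with a size budget between $0$ and $k$. There are $2^{O(1/\sqrt\varepsilon)}$ states. For each state, compare the following options:

1. End the path with a leaf.
2. Append any admissible code that fits the remaining length and budget, and divide the rest of the budget between the two children in any way.

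There are $2^{O(1/\sqrt\varepsilon)}$ options. A leaf value is the integral of a piecewise constant function over a set defined by $\mathrm{poly}(1/\varepsilon)$ rational planes. It can be computed exactly in time $\mathrm{poly}(1/\varepsilon)$.

We obtain at most $k$ original candidates $S$ with $R'(S)\le\mathrm{OPT}+O(\varepsilon)$. After rescaling $\varepsilon$ by a constant, we have $R'(S)\le\mathrm{OPT}+\varepsilon/18\le1$. Lemma 3.2 then gives $R_2(S)=R'(S)\le(1+\varepsilon)\mathrm{OPT}$. Adding arbitrary points until $|S|=k$ does not increase the value. ∎

**Remark 6.3 (Hypervolume).** With $f=1$, the same algorithm solves hypervolume subset selection in $[0,1]^3$ with additive error $\varepsilon$, within the same time bound.

## 7. Lower bounds in three objectives

We return to the reciprocal coordinates of Lemma 3.1. Candidates are given by their box corners, and we write $R_2(X)=\mu(\mathbb R^3_{>0}\setminus U(X))$. Let

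$$P_M=\{z\in\mathbb Z^3_{>0}:|z|=M\}.$$

A positive vector $x$ lies outside $U(P_M)$ exactly when $\sum_i\lceil x_i\rceil>M$. In that case $|x|>M-2$. Hence, for $M\ge4$,

$$R_2(P_M)\le\mu\{x:|x|>M-2\}=\frac1{2(M-2)}\le\frac1M.\tag{6}$$

### 7.1 The source problem

Write $\alpha$ for the independence number. We need a grid embedding that has linear side length and preserves additive gaps.

**Lemma 7.1 (Grid embedding).** *From a graph $\mathcal G$ with $O(m)$ vertices and edges, one can compute in polynomial time an integer $a$ and an induced subgraph $A$ of a triangular-grid patch of side $O(m)$ such that $\alpha(A)=\alpha(\mathcal G)+a$.*

*Proof.* We use two known operations.

- Replace a vertex by a path on three vertices, and distribute its edges between the two ends. This raises $\alpha$ by exactly one. Subdividing an edge twice is a special case.
- Replace a crossing of two edges by the fixed planar crossover graph of Garey, Johnson and Stockmeyer [16]. This raises the vertex cover number by exactly $13$, and hence changes $\alpha$ by a fixed constant.

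First split vertices until the maximum degree is at most three. The graph still has size $O(m)$. Draw it orthogonally on an $O(m)\times O(m)$ grid, with the vertices on a line and separate tracks for all edges.

Subdivide edges an even number of times to isolate the crossings. Insert crossover graphs, and split their high-degree vertices while preserving planarity. These local changes have finitely many types, so they fit into a constant-factor refinement of the grid.

We now have a square-grid drawing of a planar graph of maximum degree at most three. The construction in [4, proof of Lemma 3.1] turns such a drawing into an induced subgraph of the triangular grid. It scales the drawing by a constant and subdivides every edge an even number of times. ∎

### 7.2 A scaffold with constant perturbation

Choose $M=\Theta(m)$ with $M\ge20$, and identify $A$ with a subset of $P_{M-1}$. Two points are adjacent when their difference is $e_i-e_j$ for some $i\ne j$. For $Q\subseteq A$, write $Q^+=Q+\frac14\mathbf 1$. The candidates are

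$$P_M\cup A^+ .$$

They are mutually nondominated and have $O(\log m)$-bit coordinates. This is the gadget of [4] and [1], with the inverse-polynomial perturbation replaced by $1/4$. Define

$$\omega(Q)=\sum_{v\in\mathbb Z^3,\ |v|=M-2}\max\big\{0,\ \#(Q\cap\{v+e_1,v+e_2,v+e_3\})-1\big\}.$$

Then $\omega(Q)=0$ exactly when $Q$ is independent. Deleting at most $\omega(Q)$ points makes $Q$ independent, so $\alpha(A)\ge|Q|-\omega(Q)$.

**Lemma 7.2 (Gain formula).** *There are numbers $g\le\frac{13}{64}(M-2)^{-4}$ and $\rho\ge\frac1{64}M^{-4}$ such that, for every $Q\subseteq A$,*

$$R_2(P_M\cup Q^+)=R_2(P_M)-g|Q|+\rho\,\omega(Q).$$

*Proof.* Let $z\in A$. A positive point $x\le z+\frac14\mathbf 1$ lies outside $U(P_M)$ exactly when $\lceil x\rceil$ equals $z+\mathbf 1$ or $z+\mathbf 1-e_i$ for some $i$. These points form a cube of side $1/4$ and three arms of size $\frac14\times\frac14\times1$. Their total volume is $13/64$, and they satisfy $M-2<|x|<M$.

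The cube belongs to $z$ alone. The unit cube $v+(0,1]^3$, where $|v|=M-2$, contains one arm for each of $v+e_1,v+e_2,v+e_3$ that is present. Any two of these arms intersect exactly in $v+(0,\frac14]^3$.

As observed in [1], $\mu$ is invariant under translations with coordinate sum zero. So all gain regions have the same measure $g$, and all overlap cubes have the same measure $\rho$. ∎

With a constant perturbation, the optional points together can outweigh a scaffold point. We therefore use an exchange argument in place of the global comparison in [1, 4].

**Lemma 7.3 (Scaffold exchange).** *Any selection of at least $|P_M|$ candidates can be changed in polynomial time into one of the same size that contains $P_M$ and has no larger $R_2$ value.*

*Proof.* For $z\in P_M$, no other candidate box meets $\prod_i(z_i-\frac34,z_i]$. This cube has measure at least $\frac{27}{64}M^{-4}$, which is at least $g$ for $M\ge20$.

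If $j$ scaffold points are missing, add all of them. This gains at least $jg$. Then remove any $j$ optional points. By Lemma 7.2, this loses at most $jg$. ∎

### 7.3 Reduction from satisfiability

*Proof of Theorem 1.2.* A standard reduction turns gap 3-SAT into the case where each clause has at most three literals and each variable occurs at most three times. It preserves satisfiability and changes the size and the gap by constant factors; see [17] and [8, Lemma 3]. Assume this form, with $m$ clauses, $m'$ variables and gap $\delta$.

Build a graph $\mathcal G$ with an edge $x\bar x$ for each variable and a clique on the literal occurrences of each clause. Join each occurrence to the vertex of the opposite literal.

Suppose that an independent set contains neither $x$ nor $\bar x$. One of the two signs has at most one occurrence. Removing that occurrence, if it is in the set, allows us to add a vertex of the variable. Hence $\alpha(\mathcal G)$ equals $m'$ plus the largest number of simultaneously satisfiable clauses.

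Apply Lemma 7.1 and put $\ell=m'+m+a$. For a satisfiable formula, $\alpha(A)=\ell$. In the other case, $\alpha(A)\le\ell-\delta m$. We may assume that $\ell\le|A|$, since otherwise the formula is unsatisfiable.

Run the approximation algorithm on the candidates of Section 7.2, with $k=|P_M|+\ell$. By Lemma 7.3, we may take its output to be $P_M\cup Q^+$ with $|Q|=\ell$.

If the formula is satisfiable, then $\mathrm{OPT}\le R^*:=R_2(P_M)-g\ell$, and $R^*\le1/M$ by (6). Lemma 7.2 gives $R^*+\rho\,\omega(Q)\le(1+\varepsilon)R^*$, so

$$\omega(Q)\le64\,\varepsilon M^3 .$$

In the other case, $\omega(Q)\ge\delta m$. Since $M=O(m)$, the two cases are separated by $\varepsilon=c_\delta/m^2$ for a small enough constant $c_\delta$. This proves statement 1 and the consequence under Gap-ETH.

Dinur's PCP theorem [18] reduces 3-SAT with $m$ clauses, in polynomial time, to gap 3-SAT with constant gap and $m\,\mathrm{polylog}\,m$ clauses. This gives statement 2. ∎

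### 7.4 A worst-case family for greedy selection

*Proof of the lower bound in Theorem 1.3.* Choose the largest $M$ such that $N=|P_M|$ satisfies $2N\le k$. Then $k<2N+2M$ and $M=\Theta(\sqrt k)$. Put $\nu=M^{-4}$.

Let $\eta$ be a small constant, fixed below, and let $\theta=\eta^{3/2}$. For each $z\in P_M$, create a *cluster* consisting of the *center* $z$ and two *wings*

$$z+(\theta,-\eta,0),\qquad z+(-\eta,\theta,0).$$

These $3N$ candidates are mutually nondominated. The density of $\mu$ is at least $\nu$ on all their boxes. We show that greedy takes most of the centers, although it is better to take all the wings.

**After a short initial phase, only a thin shell is uncovered.** Let $j=\lfloor N/20\rfloor$. By the upper bound in Theorem 1.3 and by (6), the total gain available after $j$ steps is $O(j^{-1/2}/M)$. Marginal gains do not increase. After $2j$ steps, every marginal gain is therefore $O(j^{-3/2}/M)=O(\nu)$. Fix an integer $R$, independent of $\eta$ and $k$, such that all these gains are less than $R^3\nu$.

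Put $L=3R+3$. Suppose that a positive point $x$ with $|x|\le M-L$ is still uncovered. Some center dominates $\lceil x\rceil+R\mathbf 1$. That center would gain the whole cube $x+[0,R]^3$, a contradiction.

From now on, the uncovered part of each candidate box thus lies within distance $L$ of its corner. For large $M$, the density there is at most $2\nu$. Fix $\sqrt\eta=1/(10L^2)$.

**Greedy takes the centers of all untouched clusters.** The region

$$(z_1-1+\theta,z_1]\times(z_2-1+\theta,z_2]\times(z_3-1,z_3]$$

meets no box from another cluster. So the center of an untouched cluster gains at least $\nu/2$. A further point from a touched cluster adds only a slab of thickness at most $2\eta$, and gains at most $4\eta L^2\nu<\nu/2$.

Within an untouched cluster, choosing a wing instead of the center loses at least $\eta\nu/2$ and gains at most $2\theta L^2\nu=\eta\nu/5$. Hence greedy takes the center of an untouched cluster for as long as such a cluster exists. It follows that $G_k$ contains at least $0.9N$ centers. It therefore omits at least $0.9N-2M\ge0.8N$ wings.

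**The wings are better.** The wing $z+(\theta,-\eta,0)$ is the only candidate whose box meets

$$(z_1,z_1+\theta]\times(z_2-1+\theta,z_2-\eta]\times(z_3-1,z_3].$$

This region has measure at least $\theta\nu/2$, and the other wing is symmetric. Adding all missing wings to $G_k$ thus gains at least $0.4N\theta\nu$.

Once all wings are present, the only part of $\mathrm{box}(z)$ that they leave uncovered lies in

$$(z_1-\eta,z_1]\times(z_2-\eta,z_2]\times(z_3-1,z_3].$$

Indeed, if $z_3\ge2$, the second wing of the cluster at $z+e_1-e_3$ covers the column below this region. Removing all centers therefore loses at most $2N\eta^2\nu\le0.2N\theta\nu$.

There are $2N\le k$ wings, so $R_2(G_k)-\mathrm{OPT}\ge0.2N\theta\nu=\Omega(M^{-2})$. By (6), $\mathrm{OPT}\le1/M$. The ratio is $1+\Omega(1/M)=1+\Omega(k^{-1/2})$. ∎

## 8. Conclusion

For three objectives and uniform weights, greedy selection approximates the integral $R_2$ value with worst-case relative error of order $k^{-1/2}$. An error of at most $\varepsilon$ can be achieved for every $k$ in time $2^{O(1/\sqrt\varepsilon)}$ plus polynomial preprocessing. A scheme with exponent $o(1/\sqrt\varepsilon)$ would solve gap 3-SAT in subexponential time. We have not optimized the constants, and the scheme is not intended for practical use.

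The separator argument depends on the planarity of the three-objective envelope. We leave open the optimal dependence on $\varepsilon$ for four or more objectives.
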